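# Erring on the Safe Side: When Wilks' Threshold Is Conservative in Gaussian Effective Field Theory Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which effective field theory (EFT) fits can use the $\chi^2$ threshold of Wilks' theorem without ever under-covering, whatever the true couplings and the luminosity. We consider Gaussian data with known covariance, predictions quadratic in $p$ non-redundant coefficients, and joint confidence regions for all $p$ coefficients. For $p\le3$ we find the complete answer. With one or two coefficients, the predictions must lie in a $p$-dimensional plane. With three there are exactly two further possibilities: a round paraboloid and a round cone. We prove that these two shapes are conservative for every $p\ge3$ and every confidence level, and that their coverage never increases with luminosity. At a fixed confidence level, a convex paraboloid is also conservative if $p\ge4$ and it is nearly round, or if its quadratic form has large enough effective rank. By contrast, almost every model with more bins than coefficients under-covers somewhere.

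## 1 Introduction

EFT constraints are usually obtained by comparing the profile likelihood ratio (PLR) with a quantile of the $\chi^2$-distribution, as Wilks' theorem [1] suggests. Cross sections are quadratic in the Wilson coefficients, and Bernlochner, Fry, Menary and Persson [2] showed how this changes the distribution of the PLR. In most of the nonlinear cases they solved, the $\chi^2$ threshold over-covers. For one coefficient with both linear and quadratic terms in several bins, it can under-cover.

These errors are not equally serious. Over-coverage costs sensitivity, but the quoted confidence level remains valid. It is therefore natural to ask which models err only in this direction. We call such models *safe*. A model is clearly safe if it is *flat*, meaning that its predictions lie in a plane with one dimension per coefficient. We find that **flatness is necessary with one or two coefficients, but not with three or more**.

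In the Gaussian setting of Section 1.2, with $p$ coefficients, we

1. Show that almost every model with more than $p$ bins is unsafe, and that for $p\le2$ only flat models are safe (Results 1 and 2).
2. Prove that round paraboloids and round cones are safe at every confidence level when $p\ge3$ (Result 3).
3. Prove that these are the only non-flat safe shapes when $p=3$ (Result 4).
4. Show that, at a fixed confidence level, a convex paraboloid is safe if $p\ge4$ and it is nearly round, or if its effective rank is large (Results 5 and 6).

### 1.1 Background

Chernoff [3] and Drton [4] describe limiting PLR distributions at boundaries and singularities. Gregersen and Hansen [5] study coverage for a quadratic EFT dependence by simulation, and Ref. [2] derives distributions for one and two coefficients. Pseudo-experiments by CMS find coverage errors of both signs [6], and ATLAS has called for an analytic treatment of quadratic models [7].

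In nonlinear regression, Beale [8], Hamilton, Watts and Bates [9] and Johansen [10] obtain curvature corrections to confidence regions for small noise. Our Eq. (5) is a correction of this known type, and Result 2 follows quickly from it. Such expansions cannot prove safety, since they give no control when the noise is comparable to the radius of curvature. Andrews and Mikusheva [11] give finite-sample bounds for a different statistic, the distance from the data to the model, by enlarging the critical value. We know of no earlier classification of safe models, nor of an exact guarantee for the unmodified PLR threshold in a non-flat quadratic model.

Our co-ordinates in Section 4 are those of the tube formulas of Hotelling [12] and Weyl [13]. The threshold at three dimensions recalls Stein's phenomenon [14], and our effective-rank condition recalls that of Bock [15], although we use neither result.

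### 1.2 Overview of the fit

The measured cross sections are Gaussian with known covariance $\Sigma/\theta^2$, where $\theta^2$ is the relative luminosity. Their mean is

$$\mu(c)=s+\sum_i c_i\,l_i+\sum_{i<j}c_ic_j\,t_{ij}+\sum_i c_i^2\,n_i,\qquad c\in\mathbb R^p. \tag{1}$$

After removing correlations we have

$$k(c):=\Sigma^{-1/2}(\mu(c)-s)=Lc+Q(c),\qquad Q(c)=B(c,c), \tag{2}$$

where $L$ is linear and $B$ is symmetric and bilinear. We assume throughout that the derivative of $k$ has rank $p$ somewhere, so that no coefficient is redundant.

Let $M=k(\mathbb R^p)$ and let $m_0\in M$ be the true prediction. With $z$ a standard normal vector and $S=\theta(M-m_0)$, the PLR at the true value is

$$q=|z|^2-\operatorname{dist}(z,S)^2=\sup_{m\in S}\left(2z\cdot m-|m|^2\right). \tag{3}$$

Write $f_p$ and $\bar F_p$ for the density and upper tail of $\chi^2_p$. For a threshold $\tau>0$, we call any set $M$ **$\tau$-safe** if

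$$\mathbb P(q>\tau)\le\bar F_p(\tau)\qquad\text{for all } m_0\in M\text{ and all }\theta>0. \tag{4}$$

The model is **flat** if the vectors $l_i,t_{ij},n_i$ span only $p$ dimensions. A **round paraboloid** or **round cone** is a set congruent to $\{(x,\gamma|x|^2)\}$ or $\{(x,\gamma|x|)\}$ respectively, where $x\in\mathbb R^p$ and $\gamma>0$.

## 2 When does Wilks' threshold under-cover?

### 2.1 Subsets and limits

By Eq. (3), removing points from $M$ can only decrease $q$. Subsets of $\tau$-safe sets are therefore $\tau$-safe, as are translated, rotated and rescaled copies. Since $q\sim\chi^2_p$ for a $p$-plane, flat models are $\tau$-safe for every $\tau$. This covers all the over-covering examples that precede the multi-bin case in Ref. [2].

Safety also passes to limits. Suppose that the sets $M_j$ are $\tau$-safe and that each point of $M_\infty$ is the limit of a sequence $m_j\in M_j$. Choosing convergent true points, Eq. (3) gives $q_\infty\le\liminf q_j$. By Fatou's lemma, $M_\infty$ is $\tau$-safe.

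### 2.2 A plane and one more point

**No $\tau$-safe set contains a $p$-plane together with a point outside it.**

To see this, put the true point at the origin, on the plane, and call the extra point $m$. Let $X$ be the projection of $z$ onto the plane. Then $q\ge|X|^2\sim\chi^2_p$. In addition, $q>\tau$ on the set where $|X|^2<\tau<2z\cdot m-|m|^2$. This set is open and non-empty, so Eq. (4) fails.

### 2.3 Curvature

Consider a small closed piece of a smooth $p$-dimensional submanifold around the true point. Let $\mathrm{II}$ be its second fundamental form there, with normal-valued components $\mathrm{II}_{ij}$ in an orthonormal basis. With $\epsilon=1/\theta$,

$$\mathbb P(q>\tau)=\bar F_p(\tau)+\epsilon^2\,\frac{D}{4p}\,\tau f_p(\tau)+o(\epsilon^2),\qquad D=2\sum_{i,j}|\mathrm{II}_{ij}|^2-\Big|\sum_i\mathrm{II}_{ii}\Big|^2. \tag{5}$$

Appendix A proves this with the uniformity that we need. It follows that **$D\le0$ on every smooth $p$-dimensional submanifold of a $\tau$-safe set.**

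For a curve and a surface we have, respectively,

$$D=|\mathrm{II}_{11}|^2,\qquad D=|\mathrm{II}_{11}-\mathrm{II}_{22}|^2+4|\mathrm{II}_{12}|^2. \tag{6}$$

These values are unchanged by taking an orthogonal product with a linear space. Thus $D\le0$ forces the curve to be straight and the surface to be totally umbilic. We use the classical theorem that a connected, totally umbilic surface in a Euclidean space of any dimension lies in a plane or a round two-sphere [16].

### 2.4 Large coefficients

As $\Lambda\to\infty$,

$$\frac{k(\Lambda\omega)}{\Lambda^2}\to Q(\omega),\qquad \frac{k(\Lambda\omega+\xi/2)-\Lambda^2Q(\omega)}{\Lambda}\to L\omega+B(\omega,\xi). \tag{7}$$

If $M$ is $\tau$-safe then, by Section 2.1, so are the cone $Q(\mathbb R^p)$ and each of the sets

$$M_v=\bigcup_{\omega:\,Q(\omega)=v}\big(L\omega+B(\omega,\mathbb R^p)\big). \tag{8}$$

When $B(\omega,\cdot)$ has rank $p$, the set $M_{Q(\omega)}$ contains the two parallel $p$-planes $\pm L\omega+B(\omega,\mathbb R^p)$. By Section 2.2 they coincide, so

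$$L\omega\in B(\omega,\mathbb R^p). \tag{9}$$

Taking $\omega$ to be the first co-ordinate vector gives our first result.

**Result 1.** *If $l_1,n_1,t_{12},\dots,t_{1p}$ are linearly independent, the model is not $\tau$-safe for any $\tau$. This applies to almost every model with more than $p$ bins.*

## 3 Solution with one or two parameters

Let $p\le2$. Where the derivative of $k$ has rank $p$, the quantity $D$ is a rational function of $c$, and it is non-negative by Eq. (6).

Suppose that $D$ vanishes on an open set. Then $k$ maps some open set into a $p$-plane or a round two-sphere. Since $k$ is polynomial, it maps all of $\mathbb R^p$ there. The sphere is impossible, because a bounded polynomial is constant. So the model is flat.

For any other model, $D>0$ almost everywhere. The PLR of the full model is at least that of a small piece, so Eq. (5) gives the following.

**Result 2.** *Let $p\le2$ and $\tau>0$. A model is $\tau$-safe if and only if it is flat. A non-flat model under-covers at almost every true value, for all sufficiently large luminosities (depending on that value).*

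For example, take two purely quadratic coefficients with independent $n_1,n_2$. Ref. [2] finds over-coverage when $t_{12}=0$ and leaves interference for future work. Result 2 shows that safety is lost exactly when $t_{12}$ leaves the span of $n_1$ and $n_2$.

## 4 Curved models which never under-cover

Now let $p\ge3$ and consider a smooth hypersurface of revolution

$$M=\{(x,f(|x|)):x\in\mathbb R^p\},\qquad 0<uf''(u)\le f'(u)\left(1+f'(u)^2\right)\quad\text{for }u>0. \tag{10}$$

The condition is invariant under rescaling $M$. It holds for the paraboloids $f=\gamma u^2$ and the hyperboloids $f=\gamma\sqrt{u^2+\eta^2}$.

We will show that $\mathbb P(q>\tau)$ can only increase with luminosity, so that it approaches the Wilks value from below. Until the last step, we take the true point to be $(be_1,f(b))$ with $b>0$.

### 4.1 Co-ordinates

Parameterise the meridian $P=(u,f(u))$ by arc length $\ell$, and use a dot for $\mathrm d/\mathrm d\ell$. Its tangent is $T=(\cos\vartheta,\sin\vartheta)$ and its outward normal is $\nu=(\sin\vartheta,-\cos\vartheta)$, where $0<\vartheta<\pi/2$. The principal curvatures of $M$ are $\lambda=\dot\vartheta$ and $\kappa=\sin\vartheta/u$, and Eq. (10) says that $0<\lambda\le\kappa$.

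The normal at $P$ meets the axis at height $C$, where

$$C=f(u)+u\cot\vartheta,\qquad \dot C=\frac{1-\lambda/\kappa}{\sin\vartheta}\ge0.$$

For any point $(R,\zeta)$ with $R>0$,

$$\frac12\frac{\mathrm d}{\mathrm d\ell}|P-(R,\zeta)|^2=\sin\vartheta\,\big[C-R\cot\vartheta-\zeta\big]. \tag{11}$$

The bracket increases strictly from $-\infty$ to $+\infty$. Each such point therefore has a unique representation $(R,\zeta)=P+r\nu$, and $P$ is its nearest point on the meridian. We have $R=(r+1/\kappa)\sin\vartheta$, so the residual $r$ ranges over $r>-1/\kappa$. The area element is $(1+\lambda r)\,\mathrm d\ell\,\mathrm dr$, with $1+\lambda r>0$.

Let $O=(b,f(b))$ and $m=P-O$. Define

$$y=f(u)-f(b),\quad h=m\cdot\nu,\quad Y=m\cdot T,\quad J=\frac{Y}{\sin\vartheta},\quad N=|m|^2-\frac{2h}{\kappa}.$$

Note that $y=Y\sin\vartheta-h\cos\vartheta$. We need three facts.

1. By strict convexity, $h>0$ except at $P=O$. Also $\dot h=\lambda Y$.
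2. $J$ is the bracket in Eq. (11) for the point $O$. Hence $|J|$ decreases as $P$ approaches $O$ from either side, and $Y$ has the sign of $y$.
3. The derivative of $1/\kappa$ is $(1-\lambda/\kappa)\cot\vartheta$, so $\dot N=2(1-\lambda/\kappa)(Y-h\cot\vartheta)=2y\dot C$. Hence $N$ falls monotonically to zero as $P$ approaches $O$ from either side.

Set $\theta=1$ and write the observation as $(w,\zeta)\in\mathbb R^p\times\mathbb R$, with $R=|w|$. Its nearest point on $M$ lies in the same meridian half-plane, at distance $|r|$. Therefore

$$q=q_1+q_2,\qquad q_1=2b(R-w_1),\qquad q_2=|m|^2+2rh,\qquad |z|^2=q+r^2. \tag{12}$$

The cosine of the angle between $w$ and $e_1$ is $1-q_1/(2bR)$. In polar co-ordinates, the joint density of $(q_1,R,\zeta)$ is thus proportional to

$$e^{-(q+r^2)/2}\;R\;q_1^{(p-3)/2}\,(4bR-q_1)_+^{(p-3)/2},\qquad q_1>0. \tag{13}$$

When $p=3$, the last factor means the indicator of $4bR>q_1$.

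### 4.2 Dependence on the luminosity

Let $\hat m$ be the nearest point of $S$ to $z$, and let $\hat\nu$ be the outward normal there. For almost every $z$, the observation lies off the axis for all $\theta$, so $\hat m$ is unique. Differentiating Eq. (3) gives

$$\theta\,\frac{\partial q}{\partial\theta}=2(z-\hat m)\cdot\hat m=2r\,\hat m\cdot\hat\nu. \tag{14}$$

This is at most $4|z|^2$ in absolute value, which justifies differentiating under the expectation and reordering the integrals below.

Let $g$ be smooth, bounded and non-decreasing, with bounded derivative. We want to show that $\partial_\theta\mathbb E\,g(q)\ge0$. By the scale invariance of Eq. (10), it suffices to do so at $\theta=1$. There,

$$\hat m\cdot\hat\nu=h+\frac{q_1\sin\vartheta}{2R}=\frac{\sin\vartheta}{2R}\big[q_1+2h(r+1/\kappa)\big]=\frac{\sin\vartheta}{2R}\,(q-N). \tag{15}$$

### 4.3 Following a contour

Fix $q_2>0$. On this contour $r=(q_2-|m|^2)/(2h)$, and the condition $r>-1/\kappa$ is equivalent to $N<q_2$. By fact 3, the allowed points $P$ form two intervals, one on each side of $O$ and adjacent to it. Along each of these two branches,

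$$\frac{\mathrm dr}{\mathrm d\ell}=-\frac{(1+\lambda r)Y}{h},\qquad \frac{\mathrm dR}{\mathrm dr}=\sin\vartheta-\frac hY\cos\vartheta=\frac yY>0. \tag{16}$$

Thus $r$ increases to $+\infty$ as $P$ approaches $O$. Each branch is parameterised by $r$ in a half-line $(r_\pm,\infty)$.

We now use $(q_2,r)$ as co-ordinates on each side of $O$. Since $\partial q_2/\partial\ell=2(1+\lambda r)Y$, the area element is

$$\mathrm dR\,\mathrm d\zeta=\frac{\mathrm dq_2\,\mathrm dr}{2|J|\sin\vartheta}.$$

Combining this with Eqs. (13)–(15), the factors of $R$ and $\sin\vartheta$ cancel. Up to a positive constant,

$$\partial_\theta\mathbb E\,g(q)=\sum_\pm\int_0^\infty\!\!\int_0^\infty g'(q)\,e^{-q/2}q_1^{(p-3)/2}\left[\int_{-\infty}^\infty r\,e^{-r^2/2}\,\Omega_\pm(r)\,\mathrm dr\right]\mathrm dq_1\,\mathrm dq_2, \tag{17}$$

where $\Omega_\pm(r)=0$ for $r\le r_\pm$, and otherwise

$$\Omega_\pm(r)=(q-N)\cdot\frac1{|J|}\cdot(4bR-q_1)_+^{(p-3)/2}. \tag{18}$$

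**All three factors in Eq. (18) are non-negative and non-decreasing in $r$.** For the first this is fact 3, and for the second it is fact 2. For the third it follows from Eq. (16), and this is where we need $p\ge3$. Hence $\Omega_\pm(r)\ge\Omega_\pm(-r)$ for $r>0$, and the square bracket in Eq. (17) is non-negative.

So $\mathbb E\,g(q)$ is non-decreasing in $\theta$. As $\theta\to\infty$, the set $S$ converges to the tangent plane, which gives $\mathbb E\,g(q)\le\mathbb E\,g(\chi^2_p)$.

For fixed $z$, the value of $q$ is continuous in the true point and under uniform changes of $f$. Both conclusions therefore extend to $b=0$. They also extend to the round cone, which is the uniform limit of the hyperboloids as $\eta\to0$. Finally, we let $g$ increase to the indicator of $(\tau,\infty)$.

**Result 3.** *Let $p\ge3$. Let $M$ be a round paraboloid, a round cone, or any smooth hypersurface satisfying Eq. (10). For every true point and every $\tau>0$, the probability $\mathbb P(q>\tau)$ is non-decreasing in the luminosity and never exceeds $\bar F_p(\tau)$.*

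### 4.4 Two examples

Take $2p$ uncorrelated bins of equal variance with

$$\mu_{i\pm}(c)=s\pm l\,c_i+n|c|^2,\qquad l,n>0.$$

The differences within pairs measure $c$, and the total measures $|c|^2$, so $M$ is a round paraboloid. At any confidence level, this model under-covers somewhere when $p=1$ or $2$. It never does so when $p\ge3$.

Next take one real coupling $c_3$ and one complex coupling $a=c_1+ic_2$. Use six uncorrelated bins of equal variance, with signals

$$c_3^2,\qquad |a|^2,\qquad \tfrac12|c_3\pm a|^2,\qquad \tfrac12|c_3\pm ia|^2.$$

These have the form $(S_0\pm S_j)/2$ with $S_0=(S_1^2+S_2^2+S_3^2)^{1/2}$. The predictions lie on a round cone, so the model is safe. Fixing $c_2=0$ leaves a non-flat model with two coefficients, which is unsafe.

## 5 Solution with three parameters

Let $p=3$, and suppose that the model is $\tau$-safe for some $\tau$ but is not flat. Let $V$ be the span of the values of $Q$, and let $L'$ be the component of $L$ orthogonal to $V$. Then

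$$\dim V+\operatorname{rank}L'\ge4. \tag{19}$$

We first exclude cylinders: **there is no $e\ne0$ for which the derivative $Le+2B(c,e)$ stays in one line $\mathbb Rn$ for all $c$.** If there were, the component $k_0$ of $k$ orthogonal to $n$ would depend on only two coefficients. Near a point where the derivative of $k$ has rank three, that of $k_0$ has rank two. There $M$ contains an open piece of the cylinder over the image of $k_0$. By Section 2.3, $D=0$ for $k_0$ on an open set. By Section 3, $k_0$ is flat, and hence so is $k$.

Let $\rho$ be the largest rank of $B(\omega,\cdot)$, which is attained on a dense open set. There are three classes to consider.

---

**Class A: $\rho=3$.** By Eq. (9) we have $L'=0$, so $\dim V\ge4$.

The $\tau$-safe set $Q(\mathbb R^3)$ contains a smooth piece of the cone over a surface in the unit sphere. The second fundamental form of this cone vanishes when either argument is radial, so the surface formula in Eq. (6) applies. The second fundamental form of the surface differs from that of the cone only by a radial term proportional to the metric. The surface is therefore totally umbilic, and lies in the intersection of the unit sphere with a three-dimensional affine space.

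Polynomial identities extend from open sets, so this affine space spans $V$. It follows that $\dim V=4$ and that $\langle Q,Q\rangle=0$, where $\langle\cdot,\cdot\rangle$ is a Lorentzian form whose null set is a round double cone. Identify $V$ with the Hermitian $2\times2$ matrices so that this form is the determinant. Then

$$Q_{11}Q_{22}=Q_{12}\bar Q_{12},$$

and these four quadratic forms are linearly independent.

We now use unique factorisation over $\mathbb C$. The form $Q_{11}$ is reducible, since otherwise it would be proportional to $Q_{12}$ or $\bar Q_{12}$. As it is real, one of its linear factors divides $Q_{12}$. Write $Q_{11}=\psi_1\phi$ and $Q_{12}=\psi_1\bar\psi_2$, so that $\phi\,Q_{22}=\bar\psi_1\psi_2\bar\psi_2$. If $\phi\propto\bar\psi_2$ then $Q_{11}\propto Q_{12}$, and if $\phi\propto\psi_2$ then $Q_{11}\propto Q_{22}$. Hence $\phi\propto\bar\psi_1$.

After rescaling $\psi_2$ and the identification, we have $Q=\psi\psi^\dagger$ with $\psi:\mathbb R^3\to\mathbb C^2$ real-linear. Since $\rho=3$, the map $\psi$ is injective. Its image is a real hyperplane, which is the set on which some complex linear form is real. Changing bases in $\mathbb C^2$ and $\mathbb R^3$, we may take $\psi=(c_3,\,c_1+ic_2)$.

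It remains to find $L$. Differentiating $\langle Q,Q\rangle=0$ and using Eq. (9) gives $\langle Q(c),Lc\rangle=0$. The space of linear maps $L:\mathbb R^3\to V$ has dimension 12. The cubics $\langle Q,L\rangle$ fill a space of dimension 8, spanned by the six monomials divisible by $c_3$ together with $c_1(c_1^2+c_2^2)$ and $c_2(c_1^2+c_2^2)$. The solutions therefore form a space of dimension 4.

The maps $\psi\chi^\dagger+\chi\psi^\dagger$, with constant $\chi\in\mathbb C^2$, are solutions. Such a map vanishes only if $\chi$ is complex-parallel to every value of $\psi$, which forces $\chi=0$. So these are all the solutions, and

$$k(c)=(\psi+\chi)(\psi+\chi)^\dagger-\chi\chi^\dagger.$$

Thus **$M$ lies on a round cone.**

---

Before treating the other classes, we show that $\rho\le2$ implies $\dim V=\rho$. Choose $\omega$ with $Q(\omega)\neq0$ at which the rank is $\rho$. Choose a $\rho$-dimensional subspace $\Pi\ni\omega$ on which $B(\omega,\cdot)$ is injective. By the constant rank theorem, $Q(\Pi)$ contains the image of a neighbourhood of $\omega$. Every polynomial vanishing on $Q(\Pi)$ therefore vanishes on $Q(\mathbb R^3)$, and in particular $\dim V\le\rho(\rho+1)/2$.

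The only case to exclude is $\rho=2$ with $\dim V=3$. In a suitable basis of $V$ we then have $Q_1Q_3=Q_2^2$, first on $\Pi$ and hence everywhere. A common factor would make $Q_1$ and $Q_3$ proportional, so each is a square up to sign. Then $Q$ depends on only two real linear forms. A vector $e$ in their common kernel gives a cylinder, which we have excluded.

---

**Class B: $\rho\le2$ and $L'$ is injective.** Take $\omega$ as above. Let $F$ be the set of $\omega'$ for which $Q(\omega')=Q(\omega)$ and $B(\omega',\mathbb R^3)=V$. This is a smooth curve or surface with $F=-F$. By Eq. (8), the orthogonal product $V+L'F$ is $\tau$-safe. By Section 2.3, near $L'\omega$ the set $L'F$ is a piece of a line, a plane or a round sphere.

In the first two cases, $Q$ is constant on an entire line or plane $\Pi'$ through $\omega$, and $F$ contains a dense subset of $\Pi'$. Since $Q(\omega)\ne0$, the set $\Pi'$ misses the origin and hence misses $-\omega$. The closure of $V+L'F$ then contains the three-plane $V+L'\Pi'$ and the extra point $-L'\omega$. This contradicts Section 2.2.

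In the third case $\dim V=1$, and the quadratic polynomial $Q-Q(\omega)$ vanishes on a sphere for the norm $|L'c|$. It is therefore a multiple of the equation of that sphere, so $Q(c)\propto|L'c|^2$. Completing the square shows that **$M$ is a round paraboloid.**

---

**Class C: $\rho\le2$ and $L'$ is not injective.** By Eq. (19), $\dim V=\operatorname{rank}L'=2$. So $M$ is a hypersurface in four dimensions. Its principal curvatures satisfy

$$D=(\kappa_1+\kappa_2-\kappa_3)^2-4\kappa_1\kappa_2$$

in any ordering. Hence $D\le0$ forces its second fundamental form to be semidefinite.

Let $e$ span the kernel of $L'$, and put $w(c)=Le+2B(c,e)\in V$. Since cylinders are excluded, the image of $w$ is either $V$ or a line missing the origin. The non-zero values of $w$ thus meet every line through the origin of $V$, with at most one exception.

Where $w(c)\ne0$, the map $k$ is an immersion. The unit normal there has a non-zero component $v$ in $V$, which is orthogonal to $w(c)$, and the second fundamental form is $2v\cdot B$. By continuity, $v\cdot Q$ is semidefinite for every unit vector $v\in V$.

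None of these forms vanishes, and the sign reverses under $v\to-v$. This splits the unit circle of $V$ into two disjoint non-empty closed sets, which is impossible. So **Class C is empty.**

---

Together with Section 2.1 and Result 3, this completes the classification.

**Result 4.** *For a model with $p=3$, the following are equivalent:*

1. *It is $\tau$-safe for one threshold $\tau>0$.*
2. *It is $\tau$-safe for every threshold $\tau>0$.*
3. *It is flat, or $M$ lies on a round paraboloid or a round cone.*

## 6 Paraboloids without symmetry

Suppose that all $n_i$ and $t_{ij}$ are multiples of one vector, and that the $l_i$ are independent modulo this vector. An example is a fit to $p$ observables that are linear in the coefficients, together with one total rate. In orthonormal co-ordinates,

$$M=\left\{\left(x,\ g\cdot x+\tfrac12x^TAx\right):x\in\mathbb R^p\right\}, \tag{20}$$

for a vector $g$ and a symmetric matrix $A$. We assume that $A$ is non-zero and positive semidefinite.

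Put $\hat A=(A/\|A\|)\oplus0$, where $\|A\|$ is the largest eigenvalue. For any true point and luminosity,

$$S=\left\{m\in\mathbb R^{p+1}:\ \nu\cdot m+\tfrac\epsilon2\,m^T\hat Am=0\right\}, \tag{21}$$

where $\nu$ is a unit vector with non-zero last component and $\epsilon>0$ is proportional to $1/\theta$.

### 6.1 Nearly round paraboloids

Fix $p\ge4$ and $\tau>0$. Let $K$ be the ratio of the largest to the smallest eigenvalue of $A$.

At $\epsilon=1$, the surfaces (21) are graphs over $\nu^\perp$ in a fixed ball, with uniformly bounded derivatives. Up to sign, their second fundamental form is the restriction of $\hat A$ to $\nu^\perp$. When $K=1$, its eigenvalues are $1$, repeated $p-1$ times, and some $\lambda\in[0,1]$. Then

$$D=2(p-1+\lambda^2)-(p-1+\lambda)^2\le-(p-1)(p-3)<0.$$

By continuity and Eq. (5), there are $\epsilon_0,\gamma>0$ such that, for all $K$ close enough to $1$,

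$$\mathbb P(q>\tau')\le\bar F_p(\tau')-\gamma\epsilon^2\qquad\text{for }\epsilon\le\epsilon_0\text{ and }\tau'\in[\tau/2,\tau]. \tag{22}$$

Now let $\epsilon>\epsilon_0$ and $K\le4$. Put $G=(A/\|A\|)^{-1/2}\oplus1$, whose eigenvalues lie in $[1,\sqrt K]$. The set $G^{-1}S$ is a round paraboloid of the form (21), with parameter $\epsilon/|G\nu|\ge\epsilon_0/2$. By the monotonicity in Result 3, its PLR $\tilde q$ obeys Eq. (22) with the fixed margin $\gamma\epsilon_0^2/4$.

Put $\tilde z=G^{-1}z$. Since $G$ does not shrink distances, Eq. (3) gives $q(z)\le\tilde q(\tilde z)+(K-1)|\tilde z|^2$. The density of $\tilde z$ is at most $K^{p/2}$ times the standard normal density. For small $\eta=\sqrt{K-1}>0$ we obtain

$$\mathbb P(q>\tau)\le K^{p/2}\left[\bar F_p(\tau-\eta)-\gamma\epsilon_0^2/4+\bar F_{p+1}(1/\eta)\right].$$

As $K\to1$, the right-hand side tends to $\bar F_p(\tau)-\gamma\epsilon_0^2/4$.

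**Result 5.** *For every $p\ge4$ and $\tau>0$ there is $K_0>1$ such that the model (20) is $\tau$-safe whenever $A$ is positive definite with $K\le K_0$.*

By Result 4, this statement is false for $p=3$.

### 6.2 Large effective rank

Let $T=\operatorname{tr}A/\|A\|$ be the effective rank. Fix $\alpha\in(0,1)$ and choose $\tau$ so that $\bar F_p(\tau)=\alpha$. We let $T\to\infty$. All estimates below are uniform in $p$, $\nu$, $\hat A$ and $\epsilon$.

Since $p\ge T$, the standard estimates for $\chi^2_p$ give

$$\tau=p+O(\sqrt p),\qquad f_p(\tau)\asymp p^{-1/2},\qquad \sup|f_p'|=O(1/p).$$

Also, $f_{p+1}$ and $f_{p+2}$ equal $(1+o(1))f_p(\tau)$ on $[\tau,\tau+9]$.

Write $z=X+W\nu$ with $X\perp\nu$, and put $\|v\|_A=(v^T\hat Av)^{1/2}\le|v|$.

**Strong curvature: $\epsilon T>24$.** Condition on a value of $|z|^2$ in $(\tau,\tau+9]$. If $q>\tau$, some point of $S$ lies within distance $3$ of $z$. By Eq. (21), this requires

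$$\tfrac\epsilon2\left(\|z\|_A-3\right)_+^2\le3+|W|. \tag{23}$$

On this sphere, $W^2$ has mean $1+o(1)$, while $\|z\|_A^2$ has mean $(1+o(1))T$ and variance $O(T)$. For large $T$, Chebyshev's inequality shows that $|W|\le3$ and $(\|z\|_A-3)_+^2\ge T/2$ hold together with probability at least $1/2$. In that event Eq. (23) fails.

Using $\bar F_{p+1}\le\bar F_{p+2}=\bar F_p+2f_{p+2}$, we find

$$\mathbb P(q>\tau)\le\bar F_{p+1}(\tau)-\frac12\int_\tau^{\tau+9}f_{p+1}\le\alpha-\left(\tfrac52-o(1)\right)f_p(\tau).$$

**Weak curvature: $\epsilon T\le24$.** Put $a=\|X\|_A^2$, $\Gamma=\sqrt a+|W|$ and $d=\operatorname{dist}(z,S)$. We claim that, for every $z$,

$$d\ge|W+\epsilon a/2|-13\epsilon^2\Gamma^3. \tag{24}$$

If $\epsilon\Gamma>1$, the right-hand side is negative. Otherwise we may assume that $d\le|W+\epsilon a/2|\le2\Gamma$.

Write the nearest point as $m=x+y\nu$ with $x\perp\nu$. Then $\|m\|_A\le3\Gamma$ and $y=-\epsilon\|m\|_A^2/2$, so $|y|\le9\epsilon\Gamma^2/2$. Since $\big|\|m\|_A-\sqrt a\big|\le|x-X|+|y|$, we get

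$$|y+\epsilon a/2|\le2\epsilon\Gamma|x-X|+9\epsilon^2\Gamma^3.$$

Now $d^2=|x-X|^2+(W-y)^2$, so the Cauchy–Schwarz inequality gives

$$|W+\epsilon a/2|\le d\sqrt{1+4\epsilon^2\Gamma^2}+9\epsilon^2\Gamma^3\le d+13\epsilon^2\Gamma^3.$$

This proves Eq. (24). With $U=|X|^2\sim\chi_p^2$, it follows that

$$q=U+W^2-d^2\le U-\epsilon Wa-\tfrac14\epsilon^2a^2+26\epsilon^2\Gamma^3(|W|+\epsilon a).$$

Let $\bar a=\tau a/U$. This depends only on the direction of $X$, so $U$, $W$ and $\bar a$ are independent. For $U\le2\tau$, the inequality $U^2\ge\tau^2+2\tau(U-\tau)$ gives

$$q-\tau\le(1-\beta)(U-\tau)-\delta_0, \tag{25}$$

where

$$\tau\beta=\epsilon W\bar a+\tfrac12\epsilon^2\bar a^2,\qquad \delta_0=\epsilon W\bar a+\tfrac14\epsilon^2\bar a^2-150\,\epsilon^2\big(\sqrt{\bar a}+|W|\big)^3(|W|+\epsilon\bar a).$$

We have $\mathbb E\bar a=(1+o(1))T$. For each fixed integer $j\ge1$ we also have $\mathbb E\bar a^j=O(T^j)$, because $\mathbb Ea^j=O(T^j)$ and $\mathbb EU^j\ge p^j$. Writing $H=\epsilon T\le24$, we obtain

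$$\mathbb E\delta_0\ge\left(\tfrac14-o(1)\right)H^2,\qquad \mathbb E\delta_0^2=O(H^2),\qquad \mathbb E\beta^2=O(H^2/p^2).$$

Set $\delta=\delta_0/(1-\beta)$ when $|\beta|\le1/2$ and $|\delta_0|\le\tau/2$. On this event, Eq. (25) shows that $U\le\tau+\delta$ implies $q\le\tau$. Set $\delta=0$ on the complementary event, which has probability $O(H^2/p^2)$.

In all cases $|\delta|\le2|\delta_0|$ and $|\delta-\delta_0|\le2|\beta\delta_0|+2\delta_0^2/\tau$, so $\mathbb E\delta=\mathbb E\delta_0+O(H^2/p)$. Taylor's theorem now gives

$$\mathbb P(q>\tau)\le\mathbb E\bar F_p(\tau+\delta)+O(H^2/p^2)\le\alpha-\left(\tfrac14-o(1)\right)H^2f_p(\tau).$$

In both regimes the rejection probability is below $\alpha$ once $T$ is large enough.

**Result 6.** *For every $\alpha\in(0,1)$ there is a number $T_0(\alpha)$, independent of $p$, with the following property. If $A$ is positive semidefinite and $\operatorname{tr}A\ge T_0(\alpha)\|A\|$, then the Wilks region of nominal level $1-\alpha$ for the model (20) has coverage at least $1-\alpha$, at every true value and every luminosity.*

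## 7 Summary & Conclusion

We have classified the Gaussian quadratic fits with up to three coefficients whose joint Wilks regions never under-cover. With one or two coefficients, only flat models qualify. With three, the round paraboloid and the round cone also qualify, and they remain safe in every higher dimension. From four coefficients onwards, the paraboloid stays safe at a fixed confidence level when its quadratic form is slightly perturbed. If that form is positive semidefinite with large effective rank, no symmetry is needed.

Our negative results locate under-coverage but do not bound its size. Those obtained from Section 2.4 may use coefficient values beyond the range of validity of a particular EFT.

Several questions remain open:

- Which models are safe when $p\ge4$? Does safety at one confidence level still imply safety at all levels?
- What are the best values of $K_0$ and $T_0(\alpha)$ at the usual confidence levels? Our proofs do not provide practical numerical values.
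- Is there an analogue of Result 3 for Poisson counts, whose variance depends on the coefficients?

## References

[1] S. S. Wilks, *The large-sample distribution of the likelihood ratio for testing composite hypotheses*, Ann. Math. Statist. **9** (1938) 60.

[2] F. U. Bernlochner, D. C. Fry, S. B. Menary and E. Persson, *Cover your bases: asymptotic distributions of the profile likelihood ratio when constraining effective field theories in high-energy physics*, arXiv:2207.01350.

[3] H. Chernoff, *On the distribution of the likelihood ratio*, Ann. Math. Statist. **25** (1954) 573.

[4] M. Drton, *Likelihood ratio tests and singularities*, Ann. Statist. **37** (2009) 979.

[5] K. D. Gregersen and J. B. Hansen, *Frequentist limit setting in effective field theories*, arXiv:1509.01808.

[6] CMS Collaboration, *Combined effective field theory interpretation of Higgs boson, electroweak vector boson, top quark, and multi-jet measurements*, arXiv:2504.02958.

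[7] ATLAS Collaboration, *Effective field theory interpretation of ATLAS measurements involving the Higgs boson, electroweak bosons and the top quark*, arXiv:2604.21670.

[8] E. M. L. Beale, *Confidence regions in non-linear estimation*, J. Roy. Statist. Soc. B **22** (1960) 41.

[9] D. C. Hamilton, D. G. Watts and D. M. Bates, *Accounting for intrinsic nonlinearity in nonlinear regression parameter inference regions*, Ann. Statist. **10** (1982) 386.

[10] S. Johansen, *Some topics in regression*, Scand. J. Statist. **10** (1983) 161.

[11] I. Andrews and A. Mikusheva, *A geometric approach to nonlinear econometric models*, Econometrica **84** (2016) 1249.

[12] H. Hotelling, *Tubes and spheres in n-spaces, and a class of statistical problems*, Amer. J. Math. **61** (1939) 440.

[13] H. Weyl, *On the volume of tubes*, Amer. J. Math. **61** (1939) 461.

[14] C. Stein, *Inadmissibility of the usual estimator for the mean of a multivariate normal distribution*, Proc. Third Berkeley Symp. **1** (1956) 197.

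[15] M. E. Bock, *Minimax estimators of the mean of a multivariate normal distribution*, Ann. Statist. **3** (1975) 209.

[16] B.-Y. Chen, *Geometry of Submanifolds*, Marcel Dekker (1973).

## A The curvature correction

Suppose that, inside a fixed ball about the true point, the model is the graph over its tangent plane of

$$\varphi(x)=\tfrac12\mathrm{II}(x,x)+C_3(x)+O(|x|^4),$$

where $C_3$ is a homogeneous cubic. Near the origin, $S$ is then the graph of $\varphi_\epsilon(x)=\varphi(\epsilon x)/\epsilon$. In fixed dimension, the estimates below are uniform given the radius of the ball and bounds on four derivatives of $\varphi$, with $\tau$ in a compact subset of $(0,\infty)$.

Split $z=(X,W)$ into tangent and normal parts. We may restrict to $|X|,|W|\le\log(1/\epsilon)$, since the complementary event has probability $o(\epsilon^3)$. Let $\tilde O$ denote a bound up to powers of $\log(1/\epsilon)$, and let $\mathsf S$ be the matrix $W\cdot\mathrm{II}$.

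The nearest point of $S$ has norm at most $2|z|$, so it lies on the graph. It satisfies $x-X=\mathrm d\varphi_\epsilon(x)^T(W-\varphi_\epsilon(x))$, which gives $x=X+\epsilon\mathsf SX+\tilde O(\epsilon^2)$. Substituting into Eq. (3),

$$q=|X|^2+\epsilon X^T\mathsf SX+\epsilon^2\left[|\mathsf SX|^2+2W\cdot C_3(X)-\tfrac14|\mathrm{II}(X,X)|^2\right]+\tilde O(\epsilon^3).$$

Write $X=\sqrt U\omega$ with $|\omega|=1$, so that $U\sim\chi^2_p$ is independent of $(\omega,W)$. Put $a=\omega^T\mathsf S\omega$. The explicit terms above have $U$-derivative $1+\tilde O(\epsilon)$. Up to a shift of $\tilde O(\epsilon^3)$ in the threshold, the event $q>\tau$ is therefore $U>\tau+\delta$, where

$$\delta=-\epsilon\tau a+\epsilon^2\left[\tau a^2-\tau|\mathsf S\omega|^2-2\tau^{3/2}W\cdot C_3(\omega)+\tfrac14\tau^2|\mathrm{II}(\omega,\omega)|^2\right].$$

Terms odd in $W$ have zero mean. With $I_1=\sum_{i,j}|\mathrm{II}_{ij}|^2$ and $I_2=|\sum_i\mathrm{II}_{ii}|^2$, the other means are

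$$\mathbb E|\mathsf S\omega|^2=\frac{I_1}{p},\qquad \mathbb Ea^2=\mathbb E|\mathrm{II}(\omega,\omega)|^2=\frac{2I_1+I_2}{p(p+2)}.$$

Expanding $\mathbb E\bar F_p(\tau+\delta)$ to second order and using $2\tau f_p'(\tau)=(p-2-\tau)f_p(\tau)$, we obtain

$$\mathbb P(q>\tau)-\bar F_p(\tau)=\epsilon^2\tau f_p(\tau)\left[\frac{I_1}{p}-\frac{2I_1+I_2}{4p}\right]+\tilde O(\epsilon^3).$$

Since $D=2I_1-I_2$, this is Eq. (5).
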